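# A Liouville Criterion for Federated Learning under Concept Drift

Claude

*Autonomous unpublished manuscript*

**Abstract**—Peng, Zhang, and Tang model concept drift in federated learning (FL) as a stationary Markov chain on data distributions, and ask how the drift pattern affects performance on the next distribution. We determine which patterns allow learning at all. A family of reversible patterns preserves the learnability of every task if and only if it is *Liouville*: a state far in the future does not reveal from which of two consecutive states the chain started. No assumption is made on the mixing time, the number of concepts, or the distances between concepts. Under this condition, data replayed from a random Cantor set of past slots are, together with the test data, nearly conditionally i.i.d. Distribution-free i.i.d. guarantees therefore transfer to the drifting system. When the condition fails, one learnable classification task with noiseless labels defeats every algorithm, for any number of clients. We also characterize nonreversible patterns for learners that are told the past concepts. The criterion can reverse the ranking suggested by mixing times: slowly mixing cycles preserve learnability, while rapidly mixing expanders need not.

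**Index Terms**—Federated learning, concept drift, Liouville property, exchangeability, information theory.

## I. Introduction

An FL system trains on data that its clients have already collected, but its model is used on data that arrive later. Peng *et al.* [1] describe this setting by a Markov chain on $D$ distributions, called concepts, and evaluate the system in steady state. They bound a Stationary Generalization Error by mutual information and by KL divergences between concepts. They then use the bound to compare periodic, gradual, and random drift.

A bound of this kind cannot say whether a pattern is truly an obstacle. Its KL terms do not shrink with more data, and they are infinite when concepts have different supports. The usual alternative is to wait for the chain to mix, but on a large state space a deployed system may never do so. This leaves three questions.

**Question 1 (Characterization).** *Under which drift patterns does every task that is learnable from i.i.d. data remain learnable?*

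For reversible patterns the answer is the Liouville property from the theory of random walks. Mixing asks the chain to forget its starting point. The Liouville property asks it only to forget a displacement of the starting point by one step.

**Question 2 (Algorithm Design).** *How can a system that knows neither the pattern nor the states use this property?*

The difficulty is that the test slot always lies at the end of the trajectory. We select past slots at many time scales so that the test slot looks like a uniformly random member of the selection.

**Question 3 (Performance and Cost).** *Can more clients or more frequent retraining compensate for an unfavorable pattern?*

They cannot. Under a favorable pattern, on the other hand, retraining may be arbitrarily infrequent.

Our contributions are as follows.

- *Characterization:* For reversible patterns, preservation of learnability, a de Finetti property, and the Liouville property are equivalent (Theorem 1).
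- *Algorithm and Upper Bound:* We give a replay schedule that works with any training algorithm. Its error depends on the one-step decrease of the mutual information between distant states, even when that information is large (Theorem 2).
- *Lower Bound:* We introduce the *exposure* of a pattern, which characterizes learnability for informed learners under all patterns (Theorem 3). A Green function argument shows that reversible non-Liouville families have nonvanishing exposure (Theorem 4).
- *Case Studies and Cost:* We classify the patterns of [1] and random walks on groups, and we bound the loss from delayed retraining.

Section II reviews earlier work, and Section III gives the model. Section IV presents the characterization, the algorithm, and the case studies. Section V treats cost, and Section VI concludes. Proofs are in the appendices.

## II. Related Work

### A. Learning under Drift and Dependence

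Classical drift bounds assume that consecutive distributions are close [2]. Recent results on client-specific windows in FL also depend on the size of the drift [3]. Wu *et al.* [4] allow arbitrary changes, provided that few distinct distributions occur relative to the horizon.

Aldous and Vazirani [5] and Gamarnik [6] learn from Markov data, with bounds that depend on the size or convergence rate of the chain. Blocking arguments [7] and recent information-theoretic bounds [8] depend on mixing. Adams and Nobel [9] prove uniform convergence for VC classes under ergodicity alone, without a rate that is uniform over processes. Dawid and Tewari [10] show that learnability under all stochastic processes amounts to online learnability. Hanneke [11] characterizes the processes that admit universally consistent learning, which is an asymptotic notion for each fixed process and target. To our knowledge, no earlier result gives a necessary and sufficient condition on Markov patterns for distribution-free learnability to be preserved.

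### B. Exchangeability and Random Walks

Besag and Clifford [12] obtain exchangeable samples from a Markov chain without mixing. Their constructions restart the chain, or run it on both sides of the observed point, and a learner under drift can do neither. Barber and Pananjady [13] quantify the approximate exchangeability of a time series and bound it by mixing coefficients. The symmetry that we construct resembles hierarchical exchangeability [14].

The entropy theory of the Liouville property is due to Derriennic [15] and to Kaimanovich and Vershik [16]. Benjamini and Curien [17] extend it to stationary random graphs. Lemma 1 adapts that method. The use of the Green function as a measure of distance comes from the Green metric [18]. Our hard class combines the secret sharing scheme of Ito *et al.* [19] with hypothesis-specific labels, a device from multiclass learning [20], [21].

## III. System Model

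### A. FL System under Concept Drift

A *pattern* is a transition matrix $P$ on $V=\{1,\dots,D\}$ together with a positive stationary distribution $\mu$. Let $(S_t)_{t\in\mathbb Z}$ be the stationary chain. The pattern is *reversible* if $\mu(x)P(x,y)=\mu(y)P(y,x)$ for all $x,y$.

An *assignment* gives each state $v$ a concept $\pi_v$, which is a distribution on a standard Borel space $\mathcal Z$. Given the states, the $K$ clients draw independent examples from $\pi_{S_t}$ in slot $t$. We write $Z_t$ for one of these examples. The upper bounds do not depend on what an example is, so $Z_t$ may also stand for all the data in slot $t$, including data from heterogeneous clients.

A learner with *window* $n$ outputs a model $\mathbf w$ for slot $0$. We consider two kinds.

- A *blind* learner sees only the examples from slots $-n,\dots,-1$.
- An *informed* learner knows the pattern, the states $S_{-n},\dots,S_0$, and the distributions $\pi_{S_{-n}},\dots,\pi_{S_{-1}}$.

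An informed learner can simulate a blind learner with any number of clients and unlimited communication. Throughout, $\|\cdot\|$ denotes total variation distance, and entropies are in nats.

### B. Performance Metric

A *task* consists of a set of models, a reference class $\mathcal H$ of models, and a loss $\ell(\mathbf w,z)\in[0,1]$. Losses and algorithms are assumed measurable. Put $L_\nu(\mathbf w)=\mathbb E_{Z\sim\nu}\,\ell(\mathbf w,Z)$. An algorithm has *i.i.d. excess risk* $\epsilon_q$ if, given $q$ i.i.d. examples from any distribution $\nu$, its output satisfies
$$\mathbb E L_\nu(\mathbf w)\le\inf_{h\in\mathcal H}L_\nu(h)+\epsilon_q .$$
The task is *learnable* if some algorithm has $\epsilon_q\to0$.

**Definition 1 (Stationary Excess Risk).** The stationary excess risk of a learner is
$$\overline R=\mathbb E\,\ell(\mathbf w,Z_0)-\inf_{h\in\mathcal H}\mathbb E\,\ell(h,Z_0).$$
A family $\mathcal P$ of patterns *preserves learnability* if the following holds. For every learnable task and every $\epsilon>0$, there are a window $n$ and a learner with $\overline R\le\epsilon$ for all $P\in\mathcal P$ and all assignments.

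The model is tested on a slot from which it has seen no data, as in Stage II of [1]. The state spaces in $\mathcal P$ may be arbitrarily large, while $n$ must be the same for all of them.

When labels drift, one wants to compete with adaptation rules as well as with fixed models. We therefore also allow tasks whose examples are *blocks* of $m$ consecutive slots, with test block $U_0=(Z_{-m+1},\dots,Z_0)$. A model can then be a rule that trains on the first $m-1$ entries of a block and is scored on the last. Retraining on the two latest slots, as in [1], corresponds to $m=3$.

## IV. Characterizing Learnable Drift via the Liouville Property

### A. Main Theorem

For $r\ge1$, put $\lambda=r/(r+1)$. Let $\zeta=\zeta_r$ be independent of the chain, with $\Pr(\zeta=j)=(1-\lambda)\lambda^j$ for $j\ge0$. Its mean is $r$. Define
$$G_r=(1-\lambda)\sum_{j\ge0}\lambda^jP^j,\qquad \beta_P(r)=\mathbb E\,\|G_r(S_0,\cdot)-G_r(S_1,\cdot)\|. \tag{1}$$
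Thus $G_r(x,\cdot)$ is the law of the state reached from $x$ after $\zeta$ steps.

**Definition 2 (Liouville Family).** A family $\mathcal P$ is *Liouville* if $\sup_{P\in\mathcal P}\beta_P(r)\to0$ as $r\to\infty$.

For walks on groups this is the classical property that all bounded harmonic functions are constant (see Corollary 3).

**Theorem 1 (Liouville Criterion).** *For a family $\mathcal P$ of reversible patterns, the following are equivalent.*

*(a) $\mathcal P$ is Liouville.*

*(b) For all $m,q\ge1$ and $\delta>0$, there are a window $n$ and a random rule that selects $q$ blocks $U_1,\dots,U_q$ from the window, possibly reversed in time, with the following property. The rule is independent of the data and of $P$, and for every $P\in\mathcal P$ and every assignment there is a random distribution $\nu$ such that*
$$\big\|\operatorname{law}(U_0,U_1,\dots,U_q)-\mathbb E\,\nu^{\otimes(q+1)}\big\|\le\delta,\qquad \mathbb E\nu=\operatorname{law}(U_0). \tag{2}$$

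*(c) $\mathcal P$ preserves learnability for blind learners.*

*(d) $\mathcal P$ preserves learnability for informed learners.*

*If these conditions fail, then there are a learnable multiclass class $\mathcal H$ and a constant $\epsilon>0$ such that every informed learner, with any window, has error at least $\epsilon$ for some $P\in\mathcal P$ and some assignment labeled by a single $h\in\mathcal H$.*

Appendix E derives Theorem 1 from the results below. The distribution $\nu$ in (2) describes the part of the state space in which the chain currently lies, and it may be far from the stationary data distribution. The learner therefore does not have to estimate the stationary distribution.

### B. Algorithm Design and Upper Bound

A *level-$0$ layout* is one block of $m$ consecutive slots. A *level-$j$ layout* consists of two independent level-$(j-1)$ layouts. The first slot of the later one comes $1+\zeta_{r_j}$ steps after the last slot of the earlier one. Every gap is drawn independently. The expected distance $b_j$ between the first and last slots of a level-$j$ layout satisfies
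$$b_0=m-1,\qquad b_j=2b_{j-1}+1+r_j .$$

**Algorithm 1 (Cantor Replay).**
*Input:* a base algorithm, block length $m$, sample size $q$, depth $k\ge1$, scales $r_1,\dots,r_k\ge1$, and window $n\ge m$.

1. The server draws a level-$k$ layout whose last slot is $0$. Its latest block is the test block $U_0$.
2. It draws $q$ of the other $2^k-1$ blocks, uniformly and with replacement, and reverses each draw with probability $1/2$. These are $U_1,\dots,U_q$.
3. If the layout extends before slot $-n$, it uses arbitrary blocks from the window instead.
4. The clients run the base algorithm on $U_1,\dots,U_q$.

The selection consists only of slot indices, so it requires no exchange of data. The base algorithm may be any federated method.

To analyze the algorithm, define
$$H_P(r)=H(S_\zeta\mid S_0),\qquad J_P(r)=I(S_0;S_\zeta)-I(S_0;S_{\zeta+1}),$$
$$\Phi_P(a,r)=\min\Big\{a\beta_P(r),\ \sqrt{aJ_P(r)/2}+a/r\Big\}.$$

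**Lemma 1.** *For every pattern and every integer $a\ge0$,*
$$\mathbb E\,\|G_r(S_0,\cdot)-G_r(S_a,\cdot)\|\le\Phi_P(a,r),\qquad 0\le J_P(r)\le H_P(r)/r .$$
*In particular, a family with $\sup_P H_P(r)=o(r)$ is Liouville.*

**Theorem 2 (Upper Bound).** *For every reversible pattern and every assignment, Algorithm 1 satisfies (2) with*
$$\delta=\frac{q}{2^k}+2\sum_{j=1}^k\Phi_P(b_{j-1},r_j)+\frac{b_k}{n}. \tag{3}$$

**Corollary 1 (Transfer of Guarantees).** *Suppose that (2) holds and that $\mathbf w$ is trained on $U_1,\dots,U_q$.*

*(i) If the base algorithm has i.i.d. excess risk $\epsilon_q$, then $\overline R\le\epsilon_q+\delta$.*

*(ii) If the mutual information between its input and output is at most $I_q$ for every i.i.d. input, then*
$$\Big|\mathbb E\Big[\ell(\mathbf w,U_0)-\frac1q\sum_{i=1}^q\ell(\mathbf w,U_i)\Big]\Big|\le\sqrt{\frac{I_q}{2q}}+2\delta .$$

The proofs are in Appendix A. Part (ii) is a counterpart of the bound in [1] that contains no divergence between concepts.

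### C. Lower Bound

Algorithm 1 succeeds by hiding the test state among past states. The next quantity measures the obstruction to doing so. Write $R_n=\{S_{-n},\dots,S_{-1}\}$.

**Definition 3 (Exposure).** A *$d$-marking* assigns to each $A\subseteq V$ a subset $M(A)\subseteq A$ of size at most $d$. A pair $(v,B)$ with $v\in B\subseteq V$ is *exposed* if $v\in M(A)$ whenever $v\in A\subseteq B$. The *exposure* of $P$ is
$$\operatorname{ex}_P(d,n)=\max_M\ \Pr\big(S_0\notin R_n\text{ and }(S_0,R_n\cup\{S_0\})\text{ is exposed}\big).$$

A marking is a list of $d$ guesses for the test state, made from an unordered set of states. The pair is exposed if the list contains the test state whichever past states are selected. Exposure is nonincreasing in $n$.

**Theorem 3 (Exposure Characterizes Informed Learning).** *The following statements hold for all patterns, reversible or not.*

*(i) If a task has an algorithm with i.i.d. excess risk $\epsilon_q$, then for all $d,n\ge1$ some informed learner has*
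$$\overline R\le\epsilon_q+q\big(1/d+\operatorname{ex}_P(d,n)\big).$$

*(ii) For each $d\ge1$ there is a countable, learnable multiclass class $\mathcal H_d$ with expected error at most $d/(q+1)$ from $q$ noiseless i.i.d. examples. For every $P$, every $n$, and every informed learner, some assignment labeled by a single $h\in\mathcal H_d$ forces error at least $\operatorname{ex}_P(d,n)/2$.*

*Hence $\mathcal P$ preserves learnability for informed learners if and only if $\sup_{P\in\mathcal P}\operatorname{ex}_P(d,n)\to0$ as $n\to\infty$, for every $d$.*

**Theorem 4 (Non-Liouville Patterns Are Exposed).** *Let $0<\beta\le1$, $c=\beta^2/4$, and $L=\lceil c^{-1}\ln(128/c^4)\rceil$. If $P$ is reversible and $\beta_P(r)\ge\beta$ for some $r\ge4(n+L)/c$, then*
$$\operatorname{ex}_P(6L,n)\ge\frac{c}{4L}.$$

The proofs are in Appendices B and C. The constants in Theorem 4 depend only on $\beta$. The idea of its proof is that, in the geometry given by the Green function, a non-Liouville trajectory has a recognizable end with positive probability, and any set has only a few such ends.

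### D. Case Studies: Concept Drift Patterns

We first consider the three patterns of [1], with uniform $\mu$. The random pattern draws each state uniformly. The gradual pattern moves on a cycle, forward with probability $p$ and backward otherwise. The periodic pattern stays in place with probability $p<1$ and moves forward otherwise. Each gives a family as $D$ varies.

**Corollary 2 (Three Patterns).**

*(i) The random pattern has $\beta_P(r)\le1/(r+1)$ and preserves learnability.*

*(ii) The gradual pattern with $p=1/2$ has $\beta_P(r)\le(2r+1)^{-1/2}$ and preserves learnability. For $m=1$ and $\delta\le1$, a window $n=\exp(O(\log^2(2q/\delta)))$ suffices for (2), for every $D$.*

*(iii) The periodic pattern and the gradual pattern with $p\ne1/2$ satisfy $\operatorname{ex}_P(1,n)\ge s(1-n/D)$, where $s=1-p$ and $s=|2p-1|$, respectively. Neither preserves learnability.*

The KL bound of [1] suggests that random drift is especially harmful. With respect to learnability, the harmful patterns among these three are those with a preferred direction. The periodic pattern with $p=0$ has $\beta_P(r)\le1/(r+1)$, so reversibility cannot be dropped from Theorem 1.

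**Corollary 3 (Walks on Groups).** *Let $\kappa$ be a symmetric, finitely supported distribution whose support generates a group $\Gamma$. Let $\Gamma_i$ be finite quotients of $\Gamma$ whose quotient maps are injective on balls of radius tending to infinity. The $\kappa$-walks on the groups $\Gamma_i$ preserve learnability if and only if every bounded $\kappa$-harmonic function on $\Gamma$ is constant.*

Both corollaries are proved in Appendix D. Two examples illustrate the second.

*Expanders.* The groups $\mathrm{SL}_2(\mathbb F_p)$ give expanders of growing girth that are quotients of a free group [22]. Their lazy walks mix in $O(\log D)$ steps. They do not preserve learnability, because the free group has nonconstant bounded harmonic functions. The symmetric walk on a cycle needs at least order $D^2$ steps to mix, and it does preserve learnability.

*Local edits.* Suppose that a concept is indexed by a binary array on a $j$-dimensional torus together with a cursor. Each step either moves the cursor to a uniformly random neighbor or flips the bit under it. These are quotients of the lamplighter walk on $\mathbb Z_2\wr\mathbb Z^j$, which is Liouville exactly when $j\le2$ [16]. This drift therefore preserves learnability in dimensions one and two, and fails to do so in every higher dimension.

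## V. Tradeoffs between System Performance and Cost

In [1], faster retraining lowers the error bound and raises the system cost. Under a reversible Liouville pattern, a longer window can replace fast retraining.

**Proposition 1 (Delayed Retraining).** *Under a reversible pattern, the output of Algorithm 1 has excess risk at most $\epsilon_q+\delta+a/(r_1+1)$ in slot $a\ge0$, with $\delta$ as in (3).*

*Proof.* Moving the test block forward by $a$ slots replaces the gap next to it, $1+\zeta_{r_1}$, by $1+\zeta_{r_1}+a$. The laws of these gaps are at distance $1-(r_1/(r_1+1))^a\le a/(r_1+1)$. By stationarity, the joint law of the test block and the blocks drawn in Step 2 changes by at most this amount. The rest of the proofs of Theorem 2 and Corollary 1 is unchanged. ∎

For a Liouville family, $r_1$ can be chosen as large as desired before the other scales are fixed. Any positive target for $\overline R$ can therefore be met while running the base algorithm arbitrarily rarely. The price is a longer history. For a reversible non-Liouville family, Theorem 1 gives an error floor that no number of clients, and no amount of computation or communication, removes.

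## VI. Conclusion

For reversible concept drift, the Liouville property is exactly the condition under which i.i.d. learnability is preserved. When it holds, one data-independent replay method works for all tasks. When it fails, even exact knowledge of the past concepts is insufficient.

Three problems remain open. First, our hard class uses countably many labels. Its hard instances use only two, so it can also be read as a binary partial concept class [23], but we do not know whether an ordinary binary VC class suffices for every non-Liouville family. Second, for nonreversible patterns we have characterized informed learning only. Third, we have not optimized the window of Algorithm 1.

## Appendix A: Proofs of Lemma 1, Theorem 2, and Corollary 1

*Proof of Lemma 1.* Write $G=G_r$ and $J=J_P(r)$. The bound $a\beta_P(r)$ follows from the triangle inequality and stationarity.

Put $h_i=H(S_{\zeta+i}\mid S_0)$, so that $J=h_1-h_0$. By the Markov property and stationarity,
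$$h_i-h_{i-1}=\mathbb E\,D_{\rm KL}\big(P^{i-1}G(S_1,\cdot)\,\|\,P^iG(S_0,\cdot)\big).$$
Since $P$ and $G$ commute, data processing shows that this lies in $[0,J]$. Hence
$$\mathbb E\,D_{\rm KL}\big(G(S_a,\cdot)\,\|\,P^aG(S_0,\cdot)\big)=h_a-h_0\le aJ .$$
Also $\|P^aG(x,\cdot)-G(x,\cdot)\|\le1-\lambda^a\le a/r$. The inequalities of Pinsker and Jensen now give the second bound in $\Phi_P$.

Finally, $G=(1-\lambda)I+\lambda PG$. Concavity of entropy gives $h_0\ge\lambda h_1$, so $J\le h_0/r$. ∎

*Proof of Theorem 2.* In this proof a block records the states as well as the examples. Discarding the states at the end cannot increase total variation distance.

Fill a level-$j$ layout with the stationary process. Its $2^j$ blocks and their reversals form a list of $2^{j+1}$ *oriented blocks*. Let $\nu$ be the empirical distribution of this list. Let $U$ be the latest block in chronological order, and let $U^*$ be a uniformly random member of the list. Stationarity and reversibility give $\mathbb E\nu=\operatorname{law}(U)$. Define
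$$\eta_j=\|\operatorname{law}(U,\nu)-\operatorname{law}(U^*,\nu)\| .$$
Reversibility gives $\eta_0=0$. We claim that
$$\eta_j\le\eta_{j-1}+2\Phi_P(b_{j-1},r_j). \tag{4}$$

Let $\nu'$ be the empirical distribution for the later half of the layout, and let $U'$ be a uniformly random oriented block of that half. Let $x$ be the earliest state of that half. Run backward in time, the chain again has transition matrix $P$. Given the later half, the earlier half is therefore generated by drawing its latest state from $(G_{r_j}P)(x,\cdot)$ and then applying a fixed Markov kernel.

Consider a modified experiment in which $x$ is replaced by the state $\tilde x$ in a uniformly random slot of the blocks of the later half. This slot is chosen independently of $U'$. The two experiments are at distance at most
$$\mathbb E\,\|G_{r_j}(x,\cdot)-G_{r_j}(\tilde x,\cdot)\|\le\Phi_P(b_{j-1},r_j).$$
Indeed, the time between the two slots is independent of the chain and has mean at most $b_{j-1}$. The inequality follows from Lemma 1, because $\Phi_P(\cdot,r)$ is nondecreasing and concave.

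In the modified experiment, the earlier half depends on the later half only through $\nu'$. The pairs $(U,\nu)$ and $(U',\nu)$ are then obtained from $(U,\nu')$ and $(U',\nu')$ by the same kernel, so their laws are within $\eta_{j-1}$. In the true experiment they are within $\eta_{j-1}+2\Phi_P(b_{j-1},r_j)$.

Now reflect the true experiment in time. Reflection preserves the laws of the layout and of the process, leaves $\nu$ unchanged, and exchanges the two halves. Thus $(U',\nu)$ has the same law as the corresponding pair for the earlier half. It therefore has the same law as their equal mixture $(U^*,\nu)$. This proves (4).

Take $j=k$, and draw $\tilde U_1,\dots,\tilde U_q$ independently from $\nu$. The vector $(U^*,\tilde U_1,\dots,\tilde U_q)$ has law $\mathbb E\nu^{\otimes(q+1)}$. Replacing $U^*$ by $U=U_0$ changes this law by at most $\eta_k$. Step 2 of the algorithm can be coupled to agree with these draws unless one of them selects the test block, which has probability at most $q/2^k$. By Markov's inequality, Step 3 is invoked with probability at most $b_k/n$. Summing (4) gives (3). ∎

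*Proof of Corollary 1.* Under $\mathbb E\nu^{\otimes(q+1)}$, the blocks are i.i.d. given $\nu$. For each $h\in\mathcal H$, the expected test loss is therefore at most
$$\mathbb E L_\nu(h)+\epsilon_q=\mathbb E\,\ell(h,U_0)+\epsilon_q .$$
Passing to the true law adds at most $\delta$, which proves (i).

For a loss in $[0,1]$ and $q$ i.i.d. examples, the expected generalization gap is at most $\sqrt{I_q/(2q)}$ in absolute value [24, Theorem 1]. Apply this given $\nu$. The gap takes values in $[-1,1]$, so passing to the true law adds at most $2\delta$. This proves (ii). ∎

## Appendix B: Proof of Theorem 3

*Part (i).* Let $\mathcal N$ be the event $S_0\notin R_n$, and consider the following finite zero-sum game. A selector sees $S_{-n},\dots,S_0$ and, on $\mathcal N$, chooses a set $A$ with $S_0\in A\subseteq R_n\cup\{S_0\}$. A guesser sees only $A$ and names one of its elements. The payoff is the probability that $\mathcal N$ occurs and the guess equals $S_0$.

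Suppose that the guesser names $v$ with probability $\phi(v\mid A)$. Then $M(A)=\{v:\phi(v\mid A)\ge1/d\}$ is a $d$-marking. Whenever $(S_0,R_n\cup\{S_0\})$ is not exposed, the selector can choose $A$ with $\phi(S_0\mid A)<1/d$. By the minimax theorem, a single randomized selector holds every guesser to a payoff of at most
$$\gamma=1/d+\operatorname{ex}_P(d,n).$$

Use this selector. Let $\Omega$ be the selected set on $\mathcal N$, and the state $S_0$ otherwise. Let $\sigma$ be the conditional law of $S_0$ given $\Omega$. On $\mathcal N$ it is supported on $A$, and off $\mathcal N$ it is the point mass at $S_0$. Sampling from $\sigma$ is a valid guessing strategy, so $\mathbb E[\mathbf 1_{\mathcal N}\,\sigma(S_0)]\le\gamma$.

The learner draws $u_1,\dots,u_q$ independently from $\sigma$, draws one example from each $\pi_{u_i}$, and runs the base algorithm. It knows all the required distributions unless $\mathcal N$ occurs and some $u_i=S_0$. This exception has probability at most $q\gamma$.

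In the ideal experiment in which the draws are always available, the $q$ examples and $Z_0$ are i.i.d. from $\sum_u\sigma(u)\pi_u$ given $\Omega$. The proof of Corollary 1(i) now gives $\overline R\le\epsilon_q+q\gamma$.

*Part (ii): construction.* For a $d$-marking $M$ on $V$, let $\mathcal F$ be its set of exposed pairs. For $\theta\in\{0,1\}^{\mathcal F}$ and $u\in V$, define
$$x_u(\theta)=\big(M,\ u,\ (\theta_{v,B})_{(v,B)\in\mathcal F,\ u\notin B}\big),\qquad y_u(\theta)=\bigoplus_{B:\,(u,B)\in\mathcal F}\theta_{u,B}.$$
The instance space consists of all these instances, over all $D$, $M$, $\theta$, and $u$. The hypothesis $h_{M,\theta}$ labels each $x_u(\theta)$ by $y_u(\theta)$. It labels every other instance by its own name $\langle M,\theta\rangle$. Let $\mathcal H_d$ be the countable class of these hypotheses, with the zero–one loss.

*Learnability.* On a test instance $x=(M,u,\cdot)$, apply the first available rule.

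1. If a training label is a name, use the named hypothesis.
2. If $x$ occurs in the training set, copy its label.
3. If all the bits $\theta_{u,B}$ occur in the training instances, output their parity.
4. Output $0$.

Take $q+1$ examples labeled by $h_{M,\theta}$, and predict each from the others. If some label is a name, at most one prediction is wrong.

Otherwise the instances are $x_u(\theta)$, with $u$ ranging over a set $A$. A mistake at $u$ requires that $u$ occur only once and that some bit $\theta_{u,B}$ be absent from all the other instances. The latter means $A\subseteq B$. Since $(u,B)$ is exposed, it follows that $u\in M(A)$. So at most $d$ predictions are wrong.

By exchangeability, the expected error from $q$ noiseless i.i.d. examples is at most $d/(q+1)$. For multiclass classification with the zero–one loss, realizable and agnostic PAC learnability are equivalent [25]. Thus $\mathcal H_d$ is learnable in the sense of Section III.

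*Hardness.* Take a marking $M$ that attains $\operatorname{ex}_P(d,n)$. Draw $\theta$ uniformly and independently of the chain, and let $\pi_u$ be the point mass at $(x_u(\theta),y_u(\theta))$.

Condition on a trajectory in the event of Definition 3, and put $B=R_n\cup\{S_0\}$. The bit $\theta_{S_0,B}$ occurs in no $x_u(\theta)$ with $u\in B$ and in no $y_u(\theta)$ with $u\in R_n$. It does occur in $y_{S_0}(\theta)$. The test label is therefore uniform given the test instance and everything the learner knows. The error averaged over $\theta$ is at least $\operatorname{ex}_P(d,n)/2$, so some fixed $\theta$ forces this error.

The last assertion of the theorem follows from (ii) and from (i), choosing first $q$, then $d$, and then $n$. ∎

## Appendix C: Proof of Theorem 4

Write $G=G_r$ and $g(x,y)=G(x,y)/\mu(y)$. By reversibility, $g$ is symmetric.

*Step 1: the marking.* Put $v\in M(A)$ if $v\in A$ and there is a set $E_v\ni v$ with $|E_v|\le L$ such that
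$$g(x,y)>\min\{g(v,x),g(v,y)\}\quad\text{for all distinct }x,y\in A\setminus E_v. \tag{5}$$
This property passes to subsets of $A$ that contain $v$. Hence $(v,B)$ is exposed exactly when $v\in M(B)$.

Let $s=|M(A)|\ge3$. Each triple in $M(A)$ can be written as $\{v,x,y\}$ with $g(x,y)$ the smallest of its three pairwise values. By (5), $x$ or $y$ belongs to $E_v\setminus\{v\}$. Counting triples gives
$$\binom s3\le s(L-1)(s-2),$$
so $s\le6L$. Thus $M$ is a $6L$-marking.

*Step 2: one step of the chain.* Run the stationary chain until time $\zeta=\zeta_r$, and put $Y=S_\zeta$. For $1\le t\le\zeta$, define
$$\rho_t=\frac{G(S_{t-1},Y)}{G(S_t,Y)},\qquad \xi_t=\frac{|1-\rho_t|}{1+\rho_t}\in[0,1].$$
The entries of $G$ appearing here are almost surely positive. With the convention $0/0=0$,
$$\mathbb E[\xi_1\mid\zeta\ge1]=\sum_{x,x',y}\mu(x)P(x,x')\,G(x',y)\,\frac{|G(x',y)-G(x,y)|}{G(x',y)+G(x,y)} .$$
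Average this sum with the one obtained by exchanging $x$ and $x'$. By reversibility, the result is $\beta_P(r)$. Since $\lambda\ge1/2$, Jensen's inequality gives
$$\mathbb E[\xi_1^2;\ \zeta\ge1]\ge\lambda\beta^2\ge2c. \tag{6}$$

*Step 3: all initial segments.* We adapt Garsia's proof of the maximal ergodic inequality [26]. Let
$$T=\min_{0\le a\le\zeta}\ \sum_{t=1}^a(\xi_t^2-c).$$
Then $-\zeta\le T\le0$, so $T$ is integrable. On $\{\zeta\ge1\}$, let $T'$ be the same functional of the path $(S_1,\dots,S_\zeta)$. By stationarity and the memoryless property of $\zeta$, the law of $T'$ given $\zeta\ge1$ equals the law of $T$.

On $\{\zeta\ge1\}$ we have $T=\min\{0,\xi_1^2-c+T'\}$, and therefore
$$\xi_1^2-c+T'-T=(\xi_1^2-c+T')^+\le\mathbf 1\{T=0\}.$$
Integrate over $\{\zeta\ge1\}$, noting that $T=0$ when $\zeta=0$. By (6),
$$\Pr(T=0)\ge c+(\lambda-1)\mathbb ET\ge c. \tag{7}$$

*Step 4: exponential decay at the endpoint.* Let $\mathcal G_a$ be the $\sigma$-field generated by $Y$, $\zeta\wedge a$, and $S_0,\dots,S_{\zeta\wedge a}$. On $\{\zeta\ge a\}$,
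$$\Pr(\zeta\ge a+1,\ S_{a+1}=x'\mid\mathcal G_a)=\lambda P(S_a,x')\frac{G(x',Y)}{G(S_a,Y)} .$$
Hence $\mathbb E[\rho_{a+1}\mathbf 1\{\zeta\ge a+1\}\mid\mathcal G_a]\le1$. It follows that
$$N_a=\mathbf 1\{\zeta\ge a\}\prod_{t=1}^a\frac{1+\rho_t}{2}$$
is a nonnegative supermartingale with $N_0=1$. The maximal inequality gives $\Pr(\sup_aN_a>4/c)\le c/4$.

The identity $\rho_t=\big(\frac{1+\rho_t}2\big)^2(1-\xi_t^2)$ yields, for $a\le\zeta$,
$$\frac{G(S_0,Y)}{G(S_a,Y)}\le N_a^2\exp\Big(-\sum_{t=1}^a\xi_t^2\Big).$$
Put $w_a=16c^{-2}e^{-ca}$. Combining these bounds with (7), we find that with probability at least $3c/4$,
$$G(S_0,Y)\le w_a\,G(S_a,Y)\quad\text{for all }a\le\zeta. \tag{8}$$

*Step 5: from the endpoint to the whole path.* Let $\mathcal B_a$ be the event that all three of the following hold:

- $\zeta\ge a$;
- $G(S_0,Y)\le w_aG(S_a,Y)$;
- $G(S_0,S_t)\ge G(S_a,S_t)$ for some $t\in[a,\zeta]$.

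We claim that $\Pr(\mathcal B_a)\le w_a$. Condition on $\zeta\ge a$, $S_0=x$, and $S_a=x'$, and put $\Lambda=\{z:G(x,z)\ge G(x',z)\}$. Let $F(u,y)$ be the probability that the chain, started at $u$ and stopped at an independent copy of $\zeta$, visits $\Lambda$ and ends at $y$. Decomposing at the last visit to $\Lambda$ gives
$$F(u,y)=\sum_{z\in\Lambda}G(u,z)\sum_{j\ge0}\lambda^j\,\Pr(S_1,\dots,S_j\notin\Lambda,\ S_j=y\mid S_0=z).$$
By the definition of $\Lambda$,
$$F(x',y)\le F(x,y)\le G(x,y).$$
Summing over the states $y$ with $G(x,y)\le w_aG(x',y)$ proves the claim.

The choices of $L$ and $r$ give
$$\sum_{a\ge L}w_a\le32c^{-3}e^{-cL}\le\frac c4,\qquad \Pr(\zeta<n+L)\le\frac{n+L}{r+1}\le\frac c4 .$$
Together with (8), this shows that with probability at least $c/4$,
$$g(S_0,S_t)<g(S_a,S_t)\quad\text{for all }L\le a\le t\le n+L. \tag{9}$$

*Step 6: exposure.* Suppose that (9) holds. Two distinct states of $\{S_0,\dots,S_{n+L}\}$ outside $E=\{S_0,\dots,S_{L-1}\}$ can be written as $S_a$ and $S_t$ with $L\le a<t$. Thus (5) holds with $v=S_0$ and $E_v=E$, and
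$$S_0\in M(\{S_0,\dots,S_{n+L}\}).$$
Taking $a=t$ in (9) also shows that $S_t\ne S_0$ for $L\le t\le n+L$.

Let $\tau$ be the last time in $[0,n+L]$ with $S_\tau=S_0$. Then $\tau<L$, and
$$S_\tau\notin\{S_{\tau+1},\dots,S_{\tau+n}\},\qquad S_\tau\in M(\{S_\tau,\dots,S_{\tau+n}\}).$$
By stationarity, this event has the same probability for each of the $L$ fixed values of $\tau$. By the union bound, that probability is at least $c/(4L)$. Reversing time completes the proof. ∎

## Appendix D: Proofs of Corollaries 2 and 3

*Proof of Corollary 2.* The statements about learnability follow from the bounds below and Theorems 1 and 3.

(i) Here $G_r(x,\cdot)$ is the mixture of the point mass at $x$ and $\mu$, with weights $1-\lambda$ and $\lambda$. Hence $\beta_P(r)\le1-\lambda$.

(ii) For the simple walk on $\mathbb Z$, the strong Markov property gives $G_r(0,j)=G_r(0,0)z^{|j|}$ for some $z\in(0,1)$. The distance between this law and its unit shift is
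$$G_r(0,0)=\frac{1-\lambda}{\sqrt{1-\lambda^2}}=(2r+1)^{-1/2}.$$
Projection to a cycle cannot increase this distance.

The displacement on $\mathbb Z$ at time $\zeta_r$ has variance $r$, so $H_P(r)=O(\log(2r))$. Take $k=\lceil\log_2(3q/\delta)\rceil$ and $r_j=\varrho^j$, where $\varrho=(Cq/\delta)^3$ for a large constant $C$. Then $b_j\le3\varrho^j$. By Lemma 1, the middle term of (3) is $O\big(k\sqrt{k\log\varrho/\varrho}\,\big)$, which is at most $\delta/3$. The window $n=\lceil9\varrho^k/\delta\rceil$ therefore suffices.

(iii) Number the states in the direction of the drift, and let $M(A)=\{\max A\}$. The increments before time $0$ are i.i.d., take values in $\{-1,0,1\}$, have mean $s$, and are independent of $S_0$. Sum them backward from time $0$. By the gambler's ruin formula, all these partial sums are positive with probability $s$. If also $S_0>n$, then $S_0$ exceeds every element of $R_n$. The two events occur together with probability at least $s(1-n/D)$. ∎

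*Proof of Corollary 3.* Define $\beta_\Gamma(r)$ by (1) for the walk on $\Gamma$ started at the identity. Projection gives $\beta_{\Gamma_i}(r)\le\beta_\Gamma(r)$. For fixed $r$, injectivity on growing balls gives $\beta_{\Gamma_i}(r)\to\beta_\Gamma(r)$. So the family is Liouville exactly when $\beta_\Gamma(r)\to0$.

A bounded harmonic function $f$ satisfies $G_rf=f$. For $s$ in the support of $\kappa$, this gives
$$|f(x)-f(xs)|\le2\sup|f|\cdot\beta_\Gamma(r)/\kappa(s).$$
If $\beta_\Gamma(r)\to0$, then $f$ is constant.

Conversely, suppose that all bounded harmonic functions are constant. The entropy criterion [15], [16] then gives $H(\kappa^{*t})=o(t)$. Every quotient has
$$H_P(r)\le H(\zeta_r)+\mathbb E\,H(\kappa^{*\zeta_r})=o(r),$$
so the family is Liouville by Lemma 1. Theorem 1 completes the proof. ∎

## Appendix E: Proof of Theorem 1

(a)⇒(b). Choose $k\ge1$ with $q/2^k\le\delta/3$. Since $b_{j-1}$ depends only on $m$ and $r_1,\dots,r_{j-1}$, we can choose the scales successively so that
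$$2b_{j-1}\sup_{P\in\mathcal P}\beta_P(r_j)\le\frac{\delta}{3k}.$$
Choose $n\ge\max\{m,3b_k/\delta\}$ and apply Theorem 2.

(b)⇒(c). Apply Corollary 1(i) with $\epsilon_q+\delta\le\epsilon$.

(c)⇒(d). An informed learner can simulate a blind learner.

(d)⇒(a). Suppose that (a) fails. Then there is $\beta>0$ such that, for arbitrarily large $r$, some $P\in\mathcal P$ has $\beta_P(r)\ge\beta$. Theorem 4 gives, for every $n$, a pattern $P\in\mathcal P$ with $\operatorname{ex}_P(6L,n)\ge c/(4L)$. By Theorem 3(ii), the learnable class $\mathcal H_{6L}$ forces error at least $c/(8L)$ for every window, while its best hypothesis has error zero. So (d) fails, and the final assertion of the theorem holds. ∎

## References

[1] F. Peng, M. Zhang, and M. Tang, "An information-theoretic analysis for federated learning under concept drift," arXiv:2506.21036, 2025.

[2] P. L. Bartlett, "Learning with a slowly changing distribution," *COLT*, 1992.

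[3] Y. Dorn, D. Vishovan, K. Novoselov, I. Kuruzov, D. Dvinskikh, and A. Gasnikov, "Beyond aggregate drift: Optimal client-specific windows in federated learning," arXiv:2610.15543, 2026.

[4] C. Wu, A. Grama, and W. Szpankowski, "Online learning in dynamically changing environments," *COLT*, 2023.

[5] D. Aldous and U. Vazirani, "A Markovian extension of Valiant's learning model," *Inf. Comput.*, vol. 117, 1995.

[6] D. Gamarnik, "Extension of the PAC framework to finite and countable Markov chains," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[7] B. Yu, "Rates of convergence for empirical processes of stationary mixing sequences," *Ann. Probab.*, vol. 22, 1994.

[8] M. Kavian, A. Zaidi, and M. Sefidgaran, "Information-theoretic analysis of next-token prediction under Markovian data," arXiv:2609.34731, 2026.

[9] T. M. Adams and A. B. Nobel, "Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling," *Ann. Probab.*, vol. 38, 2010.

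[10] A. P. Dawid and A. Tewari, "On learnability under general stochastic processes," arXiv:2005.07605, 2020.

[11] S. Hanneke, "Learning whenever learning is possible: Universal learning under general stochastic processes," *J. Mach. Learn. Res.*, vol. 22, 2021.

[12] J. Besag and P. Clifford, "Generalized Monte Carlo significance tests," *Biometrika*, vol. 76, 1989.

[13] R. F. Barber and A. Pananjady, "Predictive inference for time series: Why is split conformal effective despite temporal dependence?" arXiv:2510.02471, 2025.

[14] T. Austin and D. Panchenko, "A hierarchical version of the de Finetti and Aldous–Hoover representations," *Probab. Theory Relat. Fields*, vol. 159, 2014.

[15] Y. Derriennic, "Quelques applications du théorème ergodique sous-additif," *Astérisque*, vol. 74, 1980.

[16] V. A. Kaimanovich and A. M. Vershik, "Random walks on discrete groups: Boundary and entropy," *Ann. Probab.*, vol. 11, 1983.

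[17] I. Benjamini and N. Curien, "Ergodic theory on stationary random graphs," *Electron. J. Probab.*, vol. 17, 2012.

[18] S. Blachère, P. Haïssinsky, and P. Mathieu, "Asymptotic entropy and Green speed for random walks on countable groups," *Ann. Probab.*, vol. 36, 2008.

[19] M. Ito, A. Saito, and T. Nishizeki, "Secret sharing scheme realizing general access structure," *IEEE GLOBECOM*, 1987.

[20] A. Daniely and S. Shalev-Shwartz, "Optimal learners for multiclass problems," *COLT*, 2014.

[21] C. Pabbaraju, "Multiclass learnability does not imply sample compression," *ALT*, 2024.

[22] A. Lubotzky, *Discrete Groups, Expanding Graphs and Invariant Measures*. Birkhäuser, 1994.

[23] N. Alon, S. Hanneke, R. Holzman, and S. Moran, "A theory of PAC learnability of partial concept classes," *FOCS*, 2021.

[24] A. Xu and M. Raginsky, "Information-theoretic analysis of generalization capability of learning algorithms," *NeurIPS*, 2017.

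[25] O. David, S. Moran, and A. Yehudayoff, "Supervised learning through the lens of compression," *NeurIPS*, 2016.

[26] A. M. Garsia, "A simple proof of E. Hopf's maximal ergodic theorem," *J. Math. Mech.*, vol. 14, 1965.
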